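\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsfonts,mathtools,amsthm,cite}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\law}{\mathcal{L}}
\allowdisplaybreaks

\title{\LARGE \bf Memory--accuracy limits of adjoint-free filters\\
for linear time-invariant systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The low-rank Kalman filter built on Oja's flow stores one state vector for each of the $r$ unstable eigenvalues. We ask whether this cost belongs to that filter or to the estimation problem. We consider discrete-time linear time-invariant systems with $n$ states, $p$ outputs, $16r\le p\le n-r$, and dimension-independent bounds on the norms, the spectral splitting, and detectability. A filter may be nonlinear and randomized. It is driven by the innovations, keeps $B$ bits besides its estimate, and can run the forward model, but not its adjoint, $q$ additional times per step on vectors of $b$-bit words. We prove that the optimal worst-case norm of the error covariance matrix equals $1+pr/B$ up to constant factors, provided that $b\gtrsim\log n$, $\log n\lesssim q\lesssim r/\log r$, and $B\gtrsim(p+qbr^2)\log n$. In this range, further model runs cannot replace memory. If $B\le r^2/(16(q+1))$, the worst-case error is exponentially large in $r/(q+1)$. In contrast, if the adjoint can be run, as for a symmetric system matrix, then a bounded number of runs with $b\gtrsim\log n$ gives a dimension-independent error without any stored bits.
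\end{abstract}

\section{Introduction}

The Kalman filter \cite{kalman1960} is the standard recursive state estimator for linear stochastic systems. For large models, however, its covariance matrix does not fit in memory, and the system matrix $A$ is often available only as a program that computes $a\mapsto Aa$. Low-rank and ensemble filters are designed for this situation. They store a few state vectors and do not require the adjoint program $a\mapsto A^\top a$.

Bonnabel and Sepulchre \cite{bonnabel2013} combined Oja's principal component flow with a small Riccati equation. Yamada and Ohki \cite{yamada2021} modified this filter and bounded its error for symmetric $A$. Tsuzuki and Ohki removed the symmetry assumption in continuous time \cite{tsuzuki2024} and for sampled observations \cite{tsuzuki2024d}. For an observable system with nondegenerate noise, their filter is stable exactly when its rank is at least the number of unstable eigenvalues. Related studies treat the global convergence of the flow \cite{tsuzuki2025}, time-varying systems \cite{tranninger2022,ohki2026}, and the accuracy of dynamical low-rank and ensemble filters \cite{nobile2025,cheng2026}.

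Each of these results concerns a particular algorithm. The necessity of the rank condition in \cite{tsuzuki2024}, for example, comes from the fact that the gain takes values in an invariant subspace. It does not exclude a different filter that is equally accurate and stores much less. A counting argument cannot exclude one either, because a time-invariant model remains available forever, and anything that the filter forgets about it can be recomputed.

The closest general lower bounds come from adjoint-free linear algebra \cite{boulle2024,halikias2026,derezinski2026}. In particular, Derezi\'nski et al.\ \cite{derezinski2026} showed that solving one orthogonal linear system of size $n$ requires $n/2$ forward products. These bounds assume that the algorithm has not seen the matrix before, whereas a filter can be designed offline and makes unboundedly many products during its operation. Lower bounds are also known for the data rate between a sensor and a controller \cite{nair2004} and for the number of fixed convolutions in a class of predictors \cite{ranmilo2026}. To our knowledge, the memory needed by a general filter with access to the model has not been determined.

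We study this question for linear time-invariant (LTI) systems with $n$ states, $p$ outputs, and $r$ unstable eigenvalues, under the uniform bounds (A1)--(A3) below. Let $\mathcal{E}$ be the best worst-case steady-state norm of the error covariance matrix among innovation-driven filters with $B$ bits of memory and $q$ additional forward runs per step on $b$-bit words. For $16r\le p\le n-r$, we obtain three results.
\begin{enumerate}
\item If $b\gtrsim\log n$, $\log n\lesssim q\lesssim r/\log r$, and $B\gtrsim(p+qbr^2)\log n$, then
\begin{align*}
\mathcal{E}\asymp 1+pr/B
\end{align*}
(Theorem \ref{thm:law}). For large $r$ and $q$ small compared with $\min\{r,p/(rb)\}$, a dimension-independent error requires of the order of $pr$ bits (Corollary \ref{cor:rank}). In that case, if $p$ is proportional to $n$, the storage of the Oja-flow filter is optimal up to the word length.
\item The error is exponential in $r/(q+1)$ if $B\le r^2/(16(q+1))$ (Theorem \ref{thm:exp}). On the other hand, a new filter that does not store the Oja frame has error $O(p/r)$ with $B=O(r^2\log n)$ and $q,b=O(\log n)$ (Theorem \ref{thm:upper}).
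\item If adjoint runs are allowed, then $B=0$, $q=O(1)$, and $b=O(\log n)$ give a dimension-independent error (Prop.~\ref{prop:escape}). Hence, although the rank conditions for symmetric and general $A$ are identical, only the latter reflects a limitation of the problem.
\end{enumerate}

Section \ref{sec:prelim} recalls the low-rank filter and defines the admissible filters. Section \ref{sec:lower} proves the lower bounds by showing that an accurate filter must implicitly apply the adjoint to the observation noise. Section \ref{sec:upper} constructs matching filters, and Section \ref{sec:conclusion} lists what remains open.

\paragraph*{Notation}
We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, spectral, and Frobenius norms, and $\St(r,n)$ for the set of real $n\times r$ matrices with orthonormal columns. Inequalities between symmetric matrices refer to the semidefinite order. The columns of $E_{\mathcal I}$ are the coordinate vectors indexed by $\mathcal I$. The law of a random variable is $\law(\cdot)$. Relative entropy $\KL$ and mutual information $\MI$ use the natural logarithm. The letter $c$ stands for positive constants that depend only on $\kappa$ and $\rho$ below and may change between occurrences. The constants implicit in $O$, $\lesssim$, and $\asymp$ are of the same kind.

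\section{Preliminary: Low-rank Kalman filter and filters with finite memory}\label{sec:prelim}

\subsection{Low-rank Kalman filter}
We work in discrete time so that model runs can be counted. The system is
\begin{align*}
x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,
\end{align*}
where $x_0\sim N(0,I_n)$, $w_t\sim N(0,Q)$, and $v_t\sim N(0,I_p)$ are independent and $p\le n$. Fix $\kappa\ge70$ and $\rho\in(0,1)$. The class $\mathcal S(n,p,r)$ consists of the triples $(A,C,Q)$ with the following properties.
\begin{itemize}
\item[(A1)] $\|A\|\le\kappa$, $\|C\|\le\kappa$, and $0\le Q\le I_n$.
\item[(A2)] There are $U\in\St(r,n)$ and $W\in\R^{n\times r}$ with $W^\top U=I_r$, $AU=UA_U$, and $W^\top A=A_UW^\top$, where the eigenvalues of $A_U:=U^\top AU$ have modulus at least one. For all $t\ge0$,
\begin{align*}
\|A^t(I_n-UW^\top)\|\le\kappa\rho^t,\quad \|A_U^{-t}\|\le\kappa\rho^{-t/2}.
\end{align*}
\item[(A3)] With $C_U:=CU$, the reduced Riccati equation
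\begin{align}
R=A_U(R^{-1}+C_U^\top C_U)^{-1}A_U^\top+I_r \label{eq:are}
\end{align}
has a solution satisfying $I_r\le R\le\kappa I_r$.
\end{itemize}
Every detectable pair $(C,A)$ with $r$ eigenvalues of modulus at least one satisfies these conditions for some $\kappa$ and $\rho$. Fixing the two constants allows us to isolate the effect of the dimensions.

For a sampled continuous-time system, $U$ is a stable equilibrium of the Oja flow \cite{tsuzuki2024,tsuzuki2024d}. The steady-state low-rank Kalman (LRK) filter of \cite{tsuzuki2024d}, with rank $r$ and designed for $Q=I_n$, is
\begin{align}
\hat x_{t+1}=A\hat x_t+u_t,\qquad \nu_t=y_t-C\hat x_t,\qquad \hat x_0=0, \label{eq:filter}
\end{align}
where $u_t=UK\nu_t$ and
\begin{align*}
K:=ZC_U^\top,\qquad Z:=A_U(R^{-1}+C_U^\top C_U)^{-1}.
\end{align*}
Note that $\|Z\|\le\kappa^2$ and $\|K\|\le\kappa^3$. Its error covariance matrix has norm at most $c$, as we verify in Section \ref{sec:upper}.

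\subsection{Filters with finite memory}
We keep \eqref{eq:filter} and allow the correction $u_t$ to be computed by a general rule.

\begin{defn}\label{def:filter}
Let $B,q\ge0$ and $b\ge1$ be integers. A $(B,q,b)$-filter has a fixed set $\mathbb F\subset\R$ of at most $2^b$ numbers, a random seed $\omega$ independent of $x_0$ and the noises, and a memory $M_t\in\{0,1\}^B$. The initial memory $M_0$ is a function of $(A,C,Q,\omega)$. At step $t$, the filter reads $(t,C,\omega,M_t,\nu_t)$ and makes $q$ successive calls. In each call it chooses $a\in\mathbb F^n$ and receives $Aa$. It then outputs $u_t\in\R^n$ and $M_{t+1}$. All these rules are Borel maps and have no other dependence on the system.
\end{defn}

Offline design, arithmetic, working storage within a step, the seed, and the forecast $A\hat x_t$ are free. The filter sees $\hat x_t$ only through the innovation $\nu_t$; otherwise the digits of $\hat x_t$ would provide an infinite memory. The definition covers finite-precision versions of the LRK filter and of ensemble filters in mean--anomaly form, with any inflation or localization. An update $\hat x_{t+1}=A(\hat x_t+a)$ with $a\in\mathbb F^n$ costs one call.

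With $e_t:=x_t-\hat x_t$ and $V_t:=\E[e_te_t^\top]$, define
\begin{align*}
\mathcal E(B,q,b):=\inf_{\text{filters}}\ \sup_{\mathcal S(n,p,r)}\ \limsup_{t\to\infty}\|V_t\|,
\end{align*}
where $\|V_t\|=\infty$ if $e_t$ is not square integrable.

We use the chain rules, data processing, and the maximum entropy property of Gaussian laws \cite{cover2006}. In particular, if $v\sim N(0,I_d)$ is independent of $(X,Y,Y')$, then
\begin{align}
\MI(Y;X+v\,|\,Y')\le\frac d2\log\frac{\E|X+v|^2}{d}. \label{eq:channel}
\end{align}

\section{Lower bounds on the estimation error}\label{sec:lower}

\subsection{Test systems}
Let $r\le d\le\min\{p,n-r\}$. We call $\Theta\in\R^{d\times r}$ admissible if its singular values lie in $[1/2,2]$. For admissible $\Theta$, define a test system on $\R^r\times\R^d\times\R^{n-r-d}$ by
\begin{align*}
A=\begin{bmatrix}2I_r&0&0\\ \Theta&0&0\\0&0&0\end{bmatrix},\qquad
C=\begin{bmatrix}0&I_d&0\\0&0&0\end{bmatrix}\in\R^{p\times n},
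\end{align*}
and $Q=\mathrm{diag}(I_r,(r/n)I_{n-r})$.

\begin{lem}\label{lem:test}
Every test system belongs to $\mathcal S(n,p,r)$.
\end{lem}
\begin{proof}
We have $\|A\|\le\sqrt8$, and $A/2$ is a projection of rank $r$. Let $U$ be an orthonormal basis of its range and $W^\top=U^\top A/2$. Then $A_U=2I_r$ and $A(I_n-UW^\top)=0$, which gives (A1) and (A2). The range consists of the vectors $(z,\Theta z/2,0)$, so $C_U^\top C_U\ge I_r/17$. Hence \eqref{eq:are} has a positive definite solution, and it satisfies $I_r\le R\le69I_r$.
\end{proof}

Denote the first two blocks of $e_t$, $w_t$, and $u_t$ by $(z_t,h_t)$, $(\zeta_t,\xi_t)$, and $(u^z_t,u^h_t)$. Then
\begin{align}
z_{t+1}&=2z_t+\zeta_t-u_t^z,\notag\\
h_{t+1}&=\Theta z_t+\xi_t-u_t^h,\qquad \nu_t=(h_t,0)+v_t. \label{eq:error}
\end{align}
Given $\Theta$ and the future noises, the evolution of $z$, $\nu$, and $M$ from time $t$ is determined by $S_t:=(\omega,M_t,z_t,\nu_t)$. A filter can keep information about $\Theta$ in its own error as well as in $M_t$. The next lemma bounds the total.

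\begin{lem}\label{lem:start}
Suppose that a $(B,q,b)$-filter satisfies $\limsup_t\|V_t\|<\beta$ for every test system. Let $\mu$ be a law on $\R^{d\times r}$ under which admissibility has probability greater than $1/2$. Then $\beta>1$, and there are a time $t_0\ge1$ and a random admissible $\Theta$, independent of $\omega$, $x_0$, and the noises, such that
\begin{align}
\E|z_t|^2&\le r\beta\qquad(t\ge t_0),\label{eq:zbound}\\
D_0&:=\KL\bigl(\law(\Theta,S_{t_0})\,\|\,\mu\otimes\law(S_{t_0})\bigr)\notag\\
&\le(B+1)\log2+\tfrac{r+d}{2}\log(2\beta).\label{eq:D0}
\end{align}
\end{lem}
\begin{proof}
The noise $\zeta_{t-1}$ gives $\|V_t\|\ge1$, so $\beta>1$. The set of admissible $\Theta$ with $\sup_{t\ge t_0}\|V_t\|\le\beta$ increases to the set of all admissible matrices as $t_0\to\infty$. Choose $t_0\ge1$ so that its measure is at least $1/2$, and draw $\Theta$ from $\mu$ conditioned on it. This gives \eqref{eq:zbound}, $\E|h_{t_0}|^2\le d\beta$, and
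\begin{align*}
D_0\le\log2+\MI(\Theta;\omega,M_{t_0})+\MI(\Theta;z_{t_0},\nu_{t_0}|\omega,M_{t_0}).
\end{align*}
The second term is at most $B\log2$. In the third, the last $p-d$ coordinates of $\nu_{t_0}$ are independent noise and can be dropped. The other $r+d$ coordinates contain standard Gaussian summands from $\zeta_{t_0-1}$ and $v_{t_0}$, which are independent of $(\Theta,\omega,M_{t_0})$ and the remaining summands. Their total second moment is at most $r\beta+d(\beta+1)\le2\beta(r+d)$. Now apply \eqref{eq:channel}.
\end{proof}

In the proofs below, we shift time so that $t_0=0$ and write $S:=S_0$. We follow the effect of the single noise vector $\zeta_0$ by setting
\begin{align}
z_0':=z_0,\qquad z_j':=z_j-2^{j-1}\zeta_0\quad(j\ge1). \label{eq:zprime}
\end{align}
The sequence $z'_j$ satisfies the first equation of \eqref{eq:error} with the term $\zeta_0$ deleted.

\subsection{Predicting the adjoint from forward runs}
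This subsection bounds how well $G^\top g$ can be predicted from products $Ga$ and limited side information on a random matrix $G\in\R^{p\times r}$. Let $\gamma$ denote the standard Gaussian law in any dimension.

Consider a dialogue between two parties. The \emph{model} holds $G$ and private noise. The \emph{estimator} holds a random variable $\Xi$, of which $g\sim N(0,I_p)$ is a function. A common record is initially a random variable $S$, and $\Xi$ is independent of $S$ and the model's data jointly. The parties append finitely many messages to the record in a fixed order. Each message is a function of the current record and the sender's data. The model sends $N\le r$ \emph{answers} $Go_1,\dots,Go_N$, where the vectors $o_i$ are orthonormal and $o_i$ is determined by the record preceding its answer. All its other messages are called \emph{hints}. Writing $T_m$ for the record preceding a message $m$, set
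\begin{align*}
D&:=\KL(\law(G,S)\|\gamma\otimes\law(S))+\sum_{\text{hints }m}\MI(G;m|T_m),\\
J&:=\sum_{\text{estimator's messages }m}\MI(g;m|T_m).
\end{align*}

\begin{lem}\label{lem:adjoint}
Let $T$ be the final record, $\hat G:=\E[G|T]$, and $P:=I_r-\sum_{i\le N}o_io_i^\top$. If $D,J<\infty$, then $\E[G|T,\Xi]=\hat G$ and
\begin{align*}
\E|P\hat G^\top g|^2\le2D+2rJ.
\end{align*}
\end{lem}
\begin{proof}
Conditioning on a function of one party's data and the record preserves conditional independence. By induction, the data of the two parties are independent given the record at every stage. This proves the first claim. It also shows that the model's messages add no information about $g$, so every record $T'$ satisfies $\MI(g;T')\le J$.

Complete $o_1,\dots,o_N$ to an orthonormal basis by a fixed rule. Let $T^i$ be the record preceding the $i$th answer for $i\le N$, and let $T^i:=T$ for $i>N$. Put
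\begin{align*}
f_i:=Go_i,\qquad \delta_i:=\E\,\KL(\law(f_i|T^i)\|\gamma).
\end{align*}
We first show that
\begin{align}
\delta_1+\dots+\delta_r\le D. \label{eq:budget}
\end{align}
For a record $T'$, let the columns of $O'$ be an orthonormal basis of the complement of the directions already answered. Consider $\E\,\KL(\law(GO'|T')\|\gamma)$, which does not depend on the choice of $O'$. Initially it equals the first term of $D$. A message of the estimator does not change it, and a hint $m$ increases it by at most $\MI(G;m|T_m)$. By the chain rule, the $i$th answer decreases it by $\delta_i$. Since $\gamma$ is a product measure, its final value is at least $\sum_{i>N}\delta_i$. This proves \eqref{eq:budget}.

Next, let $\bar f_i$ and $\Lambda_i$ be the conditional mean and covariance matrix of $f_i$ given $T^i$, and let $\Sigma_i:=\E[gg^\top|T^i]$. The maximum entropy property gives
\begin{align*}
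\E\log\det\Sigma_i&\ge-2\MI(g;T^i)\ge-2J,\\
\E\log\det\Lambda_i&\ge\E|f_i|^2-p-2\delta_i.
\end{align*}
Applying $x\ge1+\log x$ to the eigenvalues of $\Sigma_i\Lambda_i$, we obtain
\begin{align*}
\Tr[\Sigma_i\Lambda_i]\ge p+\log\det\Sigma_i+\log\det\Lambda_i.
\end{align*}
As $f_i$ and $g$ are independent given $T^i$,
\begin{align*}
\E(g^\top f_i)^2&=\E(g^\top\bar f_i)^2+\E\,\Tr[\Sigma_i\Lambda_i]\\
&\ge\E(g^\top\bar f_i)^2+\E|f_i|^2-2\delta_i-2J.
\end{align*}
We sum over $i=1,\dots,r$. The left-hand sides add up to $\E|G^\top g|^2=\E\|G\|_F^2=\sum_i\E|f_i|^2$, which is finite because $D<\infty$. These terms cancel, and \eqref{eq:budget} yields $\sum_i\E(g^\top\bar f_i)^2\le2D+2rJ$. The terms with $i>N$ add up to $\E|P\hat G^\top g|^2$.
\end{proof}

The conditional independence used above is the rectangle property of communication protocols; see \cite{hadar2019} for related information bounds in interactive Gaussian estimation. In Lemma \ref{lem:adjoint} the answers are exact and may carry infinite information, yet they do not contribute to the bound.

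\subsection{Trade-off between memory and accuracy}

\begin{thm}\label{thm:lower}
Let $16r\le p\le n-r$ and $\mathcal E(B,q,b)<\beta$, and put $L:=\lceil\log_2(8\sqrt\beta)\rceil$. If $qL\le r/2$, then
\begin{align}
\frac{pr}{\beta}\le40\bigl\{B+pL+(qb+L)Lr^2\bigr\}. \label{eq:lower}
\end{align}
\end{thm}
\begin{proof}
Since $\beta>1$, we have $L\ge4$. We may assume $r\ge4$ and $\beta\le r$, because otherwise $pr/\beta\le pL$. Take $d=p$, and let $\mu$ be the law of $G/\sqrt p$ for $G\sim\gamma$. By \cite[Thm.~II.13]{davidson2001}, the singular values of such a $G$ are within $\sqrt r+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$. With $x=\sqrt p/4$, admissibility has probability at least $1-2e^{-2}>1/2$. Choose a filter whose worst-case error is less than $\beta$, take $\Theta$ and $S$ from Lemma \ref{lem:start}, and set $G:=\sqrt p\,\Theta$.

\emph{Step 1: the filter as a dialogue.}
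For $1\le j\le L$, write $v_j=(v_j'+v_j'')/\sqrt2$ with independent standard Gaussian $v_j'$ and $v_j''$. The model holds $G$ and the $v_j''$, and the estimator holds $\Xi:=(\zeta_j,\xi_j,v'_{j+1})_{0\le j<L}$. In round $j=0,\dots,L-1$, the estimator knows $M_j$, $z_j$, and $\nu_j$, and the parties proceed as follows.

(a) The estimator executes step $j$ of the filter. The result of a call depends only on its first block $a^z\in\mathbb F^r$ and on $Ga^z$. The estimator announces $a^z$, and the model answers $Go_i$, where $o_i$ is the next Gram--Schmidt vector. If $a^z$ is in the span of the earlier $o_i$, the new vector is chosen by a fixed rule. In either case the estimator can recover $Ga^z$.

(b) The estimator announces $z_j$, and the model sends the hint $\Theta z_j+v''_{j+1}/\sqrt2$. The estimator then computes $z_{j+1}$ and $\nu_{j+1}$ from \eqref{eq:error}.

There are $N=qL$ answers. Thus $\Tr[P]\ge r/2$, and $P$ is a function of the filter's calls. Define $g\sim N(0,I_p)$ and $\sigma>0$ by
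\begin{align*}
\sigma g:=-\sqrt2\sum_{j=1}^{L-1}2^{j-L}v'_{j+1},\qquad\text{so that }\sigma^2<\tfrac23.
\end{align*}

\emph{Step 2: upper bound on the prediction.}
By \eqref{eq:channel} and \eqref{eq:zbound}, each hint contributes at most
\begin{align*}
\tfrac p2\log\bigl(1+\tfrac2p\E|\Theta z_j|^2\bigr)\le\E|\Theta z_j|^2\le4r\beta\le Lr^2
\end{align*}
to $D$. Because $\log(2\beta)\le(2L-5)\log2$ and $r\le p/16$, \eqref{eq:D0} gives $D_0\le B+pL$. Hence $D\le B+pL+L^2r^2$.

Each message $a^z$ contributes at most $rb\log2$ to $J$, and $z_0$ is already part of $S$. For $j\ge1$, the noise $\zeta_{j-1}$ is independent of $g$, $z_j-\zeta_{j-1}$, and the record preceding $z_j$, taken jointly. By \eqref{eq:channel}, the message $z_j$ contributes at most $\frac r2\log\beta\le rL\log2$. Hence $J\le0.7rL(qb+L)$, and Lemma \ref{lem:adjoint} yields
\begin{align}
\E|P\hat G^\top g|^2\le3.4\bigl\{B+pL+(qb+L)Lr^2\bigr\}. \label{eq:predup}
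\end{align}

\emph{Step 3: lower bound on the prediction.}
We use the score identity that underlies the van Trees inequality \cite{vantrees1968}. For $1\le j<L$, let $\eta_j:=2^{j-1}\Theta\zeta_0+v'_{j+1}/\sqrt2$, and put
\begin{align*}
s:=\zeta_0-\sqrt2\sum_{j=1}^{L-1}2^{j-1}\Theta^\top v'_{j+1}
=\zeta_0+2^{L-1}\sigma\Theta^\top g.
\end{align*}
Let $\mathcal X$ be the $\sigma$-field generated by $\Theta$, $S$, the $\eta_j$, and all noises of the $L$ rounds except $\zeta_0,v_2',\dots,v_L'$. By \eqref{eq:error} and \eqref{eq:zprime},
\begin{align*}
\nu_{j+1}=\Theta z_j'+\xi_j-u_j^h+\eta_j+v''_{j+1}/\sqrt2\quad(1\le j<L).
\end{align*}
By induction on $j$, the innovations, the calls, and the $z_j'$ are $\mathcal X$-measurable. In particular, so are $P$ and $z_L'$.

Given $\Theta$, the vectors $\zeta_0$, $s$, and $\eta_j$ are centered and jointly Gaussian, with $\E[s\eta_j^\top|\Theta]=0$ and $\E[\zeta_0s^\top|\Theta]=I_r$. Therefore $\E[s|\mathcal X]=0$ and $\E[\zeta_0s^\top|\mathcal X]=I_r$. Since $z_L=z_L'+2^{L-1}\zeta_0$, we obtain $\E[s^\top Pz_L]=2^{L-1}(r-qL)$. Consequently,
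\begin{align*}
\frac r2\le2^{1-L}\E[\zeta_0^\top Pz_L]+\frac{\sigma}{\sqrt p}\E[g^\top GPz_L].
\end{align*}
The first term is at most $2^{1-L}r\sqrt\beta\le r/4$. In the second, $G$ can be replaced by $\hat G$, because $g$, $P$, and $z_L$ are functions of $(T,\Xi)$. The Cauchy--Schwarz inequality and \eqref{eq:zbound} now give
\begin{align*}
\E|P\hat G^\top g|^2\ge\frac{pr}{16\sigma^2\beta}\ge\frac{3pr}{32\beta}.
\end{align*}
Together with \eqref{eq:predup}, this proves \eqref{eq:lower}.
\end{proof}

When the memory falls below the order of $r^2/(q+1)$, the error is much larger. The next bound does not depend on the word length.

\begin{thm}\label{thm:exp}
If $r\le p$ and $2r\le n$, then
\begin{align*}
9\log_2\mathcal E(B,q,b)\ge\frac{r}{q+1}-\frac{8B}{r}-19.
\end{align*}
\end{thm}
\begin{proof}
Let $\beta>\mathcal E(B,q,b)$. As $\beta>1$, we may assume $r>19(q+1)$. Apply Lemma \ref{lem:start} with $d=r$ and the Haar measure $\mu$ on the orthogonal group. Put
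\begin{align*}
L:=\Bigl\lfloor\frac{r/2-1}{q+1}\Bigr\rfloor,\qquad N:=(q+1)L+1\le\frac r2.
\end{align*}
By Markov's inequality, the event $\mathcal A:=\{|z_L|^2\le2r\beta\}$ has probability at least $1/2$. Let $\pi_0$ be its probability when the same $L$ steps are started from $(\Theta,S)\sim\mu\otimes\law(S)$ with independent noises. Data processing gives
\begin{align}
D_0\ge\tfrac12\log(1/\pi_0)-\log2. \label{eq:fano}
\end{align}

We bound $\pi_0$ under this product law. The vector $\eta:=\Theta\zeta_0$ is standard Gaussian and independent of $\Theta$, $S$, and the noises other than $\zeta_0$. Condition on $\eta$, $S$, and those noises. Since $\Theta z_j=\Theta z_j'+2^{j-1}\eta$ for $j\ge1$, the $L$ steps can be executed by multiplying $\Theta$ with $N$ adaptively chosen vectors: the first blocks of the $qL$ calls, and $z_0',\dots,z_L'$. Orthonormalize these in order of appearance, as in the previous proof, and complete them to a basis $o_1,\dots,o_r$.

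Given $\Theta o_1,\dots,\Theta o_{i-1}$, the vector $o_i$ is determined, and $\Theta o_i$ is uniform on the unit sphere orthogonal to them; this is the hidden Haar property of \cite[Thm.~3.1]{derezinski2026}. Thus $[\Theta o_1,\dots,\Theta o_r]$ is Haar distributed and independent of $\eta$. It follows that the numbers $o_i^\top\zeta_0=(\Theta o_i)^\top\eta$ are independent standard Gaussians. As $z_L'$ lies in the span of $o_1,\dots,o_N$,
\begin{align*}
|z_L|^2\ge4^{L-1}\sum_{i>N}(o_i^\top\zeta_0)^2.
\end{align*}
The sum is $\chi^2$-distributed with $\ell:=r-N\ge r/2$ degrees of freedom. With $x:=16\beta4^{-L}$, the Chernoff bound gives
\begin{align*}
\pi_0\le\Pr(\chi^2_\ell\le x\ell)\le\min\{1,ex\}^{\ell/2}\le(ex)^{r/4}.
\end{align*}
Substituting this and \eqref{eq:D0} into \eqref{eq:fano}, we find
\begin{align*}
\tfrac r8\{2L-\log_2(16e\beta)\}\le B+2+r\log_2(2\beta).
\end{align*}
Finally, use $2L\ge r/(q+1)-4$, $\log_2(16e)<6$, and $16/r<1$, and let $\beta$ decrease to $\mathcal E(B,q,b)$.
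\end{proof}

The product $B(q+1)$ that controls Theorem \ref{thm:exp} is analogous to the memory--query products in the lower bounds for permutation inversion \cite{yao1990} and convex optimization \cite{marsden2022}. Combining the two theorems gives a counterpart of the rank condition of \cite{tsuzuki2024} for all filters of Definition \ref{def:filter}.

\begin{cor}\label{cor:rank}
Let $16r\le p\le n-r$ and $\mathcal E(B,q,b)<\beta$. With $L$ as in Theorem \ref{thm:lower}, put $\delta:=(2560\beta L^2)^{-1}$. If $r\ge1/\delta$ and $q\le\delta\min\{r,p/(rb)\}$, then $B\ge\delta pr$.
\end{cor}
\begin{proof}
We have $qL\le r/2$. If $p\ge160\beta L^2r$, then each of $pL$, $qbLr^2$, and $L^2r^2$ is at most $pr/(160\beta)$, and \eqref{eq:lower} gives $B\ge pr/(160\beta)$. Otherwise $q<1/16$, so $q=0$. Theorem \ref{thm:exp} then gives $B\ge r(r-19-9\log_2\beta)/8\ge r^2/16\ge\delta pr$.
\end{proof}

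\section{Filters attaining the lower bound}\label{sec:upper}
The filters in this section keep a constant table in $M_t$ and approximate a linear gain. It suffices to show that a suitable table exists for each system, since choosing the lexicographically first table that meets the asserted error bound is a Borel rule. We begin with three lemmas.

\begin{lem}\label{lem:robust}
Let $\Gamma\in\R^{n\times p}$ and $F:=A-\Gamma C$. Suppose that $\|F^t\|$ and $\|F^t\Gamma\|$ are at most $\lambda\theta^t$ for all $t\ge0$, where $\theta\in(0,1)$. If
\begin{align*}
|u_t-\Gamma\nu_t|\le\epsilon|\nu_t|,\qquad\epsilon:=\frac{1-\theta}{3\kappa\lambda\sqrt n},
\end{align*}
then $\sup_t\|V_t\|\le12\lambda^2/(1-\theta)$.
\end{lem}
\begin{proof}
Write $e_t=e^0_t+e^1_t$, where $e^0_0=x_0$, $e^1_0=0$, and
\begin{align*}
e^0_{t+1}=Fe^0_t+w_t-\Gamma v_t,\quad e^1_{t+1}=Fe^1_t-(u_t-\Gamma\nu_t).
\end{align*}
The covariance matrix of $e_t^0$ has norm at most $\alpha^2:=3\lambda^2/(1-\theta)$, and $\alpha\ge1$. If $\E|e^1_j|^2\le\alpha^2$ for $j\le t$, then $(\E|\nu_j|^2)^{1/2}\le3\kappa\sqrt n\,\alpha$ for $j\le t$. Hence
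\begin{align*}
(\E|e^1_{t+1}|^2)^{1/2}\le\frac{\lambda\epsilon}{1-\theta}\,3\kappa\sqrt n\,\alpha=\alpha.
\end{align*}
By induction, $\E|e^1_t|^2\le\alpha^2$ and $\|V_t\|\le4\alpha^2$ for all $t$.
\end{proof}

The next lemma is a quantitative form of the triangular structure used in \cite{tsuzuki2024}.

\begin{lem}\label{lem:triangular}
If $K'C_U=KC_U$, then $\Gamma=UK'$ satisfies the decay assumptions of Lemma \ref{lem:robust} with $\lambda=c(1+\|K'\|)$ and a constant $\theta$ depending only on $\kappa$ and $\rho$.
\end{lem}
\begin{proof}
With $F_U:=A_U-KC_U$, \eqref{eq:are} reads $R=F_URF_U^\top+KK^\top+I_r$. Thus $F_URF_U^\top\le(1-1/\kappa)R$ and $\|F_U^t\|^2\le\kappa(1-1/\kappa)^t$. In an orthonormal basis $[U,U_\perp]$, the matrix $F$ is block upper triangular. Its diagonal blocks are $F_U$ and $A_\perp:=U_\perp^\top AU_\perp$, and its upper block has norm at most $\kappa(1+\|K'\|)$. Moreover,
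\begin{align*}
A_\perp^t=U_\perp^\top A^t(I_n-UW^\top)U_\perp,\qquad F^t\Gamma=UF_U^tK'.
\end{align*}
The claim follows for any fixed $\theta<1$ larger than $\rho$ and $\sqrt{1-1/\kappa}$.
\end{proof}

Taking $K'=K$ shows that the LRK filter has $\sup_t\|V_t\|\le c$, even after $U$ and $K$ are rounded to $O(\log n)$ bits per entry. It therefore works with $B=O(nr\log n)$ and $q=0$. By Corollary \ref{cor:rank}, this storage is optimal up to the word length when $r$ is large and $p$ is proportional to $n$. The frame $U$ itself, however, can be regenerated by the model. We select its starting coordinates by the maximal volume principle \cite{goreinov1997}.

\begin{lem}\label{lem:regenerate}
For every integer $\tau\ge1$, there are a set $\mathcal J$ of $r$ coordinates and $X\in\R^{r\times r}$ such that
\begin{align*}
\|X\|\le\kappa n\rho^{-\tau/2},\qquad\|A^\tau E_{\mathcal J}X-U\|\le\kappa^2n\rho^{\tau/2}.
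\end{align*}
\end{lem}
\begin{proof}
Choose $\mathcal J$ to maximize $|\det W_{\mathcal J}|$, where $W_{\mathcal J}:=E_{\mathcal J}^\top W$. By Cramer's rule, the entries of $WW_{\mathcal J}^{-1}$ have modulus at most one. Hence $\|W_{\mathcal J}^{-1}\|=\|U^\top WW_{\mathcal J}^{-1}\|\le n$. For $X:=W_{\mathcal J}^{-\top}A_U^{-\tau}$, we have $A^\tau UW^\top E_{\mathcal J}X=U$, and both bounds follow from (A2).
\end{proof}

\begin{thm}\label{thm:upper}
Let $m$ be an integer with $4r\le m\le p$. If $q,b\ge c\log n$ and
\begin{align*}
B\ge3mr+\min\{p,m\lceil\log_2n\rceil\}+cr^2\log n,
\end{align*}
then $\mathcal E(B,q,b)\le c\,p/m$.
\end{thm}
\begin{proof}
Let $Y\in\St(r,p)$ have a range containing that of $C_U$, and denote its rows by $Y_i^\top$. We use the dual-set spectral sparsification lemma of \cite{boutsidis2014}, with the coordinate vectors of $\R^p$ as the second set. For $r<m\le p$, it provides weights $0\le\alpha_i\le(1+\sqrt{p/m})^2$, at most $m$ of them nonzero, such that
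\begin{align*}
\sum_i\alpha_iY_iY_i^\top\ge(1-\sqrt{r/m})^2I_r.
\end{align*}
Hence there is a set $\mathcal I$ of $m$ outputs for which $Y_{\mathcal I}:=E_{\mathcal I}^\top Y$ satisfies $Y_{\mathcal I}^\top Y_{\mathcal I}\ge\frac{m}{16p}I_r$.

Let $H\in\St(r,m)$ span the range of $Y_{\mathcal I}$. By volume comparison, the unit ball of $(\R^{m\times r},\|\cdot\|)$ contains a $1/2$-net with at most $5^{mr}$ elements. Fix this net independently of the system, and choose $\tilde H$ in it with $\|\tilde H-H\|\le1/2$. As $\tilde H^\top Y_{\mathcal I}=(\tilde H^\top H)(H^\top Y_{\mathcal I})$, the matrix
\begin{align*}
K_0:=KY(\tilde H^\top Y_{\mathcal I})^{-1}\in\R^{r\times r}
\end{align*}
is well defined and has norm at most $8\kappa^3\sqrt{p/m}$. The gain $K':=K_0\tilde H^\top E_{\mathcal I}^\top$ satisfies $K'Y=KY$, and therefore $K'C_U=KC_U$. By Lemmas \ref{lem:robust} and \ref{lem:triangular}, it remains to compute $UK'\nu_t$ with an error of at most $|\nu_t|/(cn)$. The filter evaluates
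\begin{align}
u_t\approx A^\tau E_{\mathcal J}(XK_0)\tilde H^\top E_{\mathcal I}^\top\nu_t. \label{eq:new}
\end{align}

There are three sources of error. First, by Lemma \ref{lem:regenerate}, the right-hand side is sufficiently close to $UK'\nu_t$ for some $\tau=O(\log n)$. For this $\tau$, both $\kappa^\tau$ and $\|XK_0\|$ are at most $n^c$. Second, $XK_0$ is rounded, and by these bounds $O(\log n)$ bits per entry suffice. Third, the calls are rounded. Let $\mathbb F$ consist of the integers of modulus less than $2^{b-1}$. By scaling and rounding, one call applied to any $a\in\R^n$ returns $Aa'$ with $|a'-a|\le2^{1-b}\sqrt n\,|a|$. Thus $\tau$ calls compute $A^\tau a$ with error at most
\begin{align*}
\kappa^\tau\{(1+2^{1-b}\sqrt n)^\tau-1\}|a|,
\end{align*}
which is sufficiently small for $b\ge c\log n$.

The table contains the index of $\tilde H$ in at most $3mr$ bits, the set $\mathcal I$ as a mask or a list, the set $\mathcal J$, and the rounded matrix $XK_0$. These fit in $B$ bits.
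\end{proof}

For $m=4r$, the filter \eqref{eq:new} has error $O(p/r)$ and stores only $O(r^2\log n)$ bits. The net serves only to avoid a logarithmic factor. If $H$ is instead rounded entrywise, the table has $O(mr\log n)$ bits, and each step consists of two small matrix--vector products and $O(\log n)$ model runs. We can now state the main result.

\begin{thm}\label{thm:law}
There is a constant $c=c(\kappa,\rho)$ with the following property. If $16r\le p\le n-r$, $b\ge c\log n$,
\begin{align*}
c\log n\le q\le\frac{r}{8+\log_2r},\qquad B\ge c(p+qbr^2)\log n,
\end{align*}
then
\begin{align*}
\frac1{81}\Bigl(1+\frac{pr}{B}\Bigr)\le\mathcal E(B,q,b)\le c\Bigl(1+\frac{pr}{B}\Bigr).
\end{align*}
\end{thm}
\begin{proof}
Suppose that $\mathcal E(B,q,b)<\beta<pr/(80B)$. Then $\beta\le r$, so the integer $L$ of Theorem \ref{thm:lower} is at most $4+\frac12\log_2r$. Hence $qL\le r/2$, and $pL+(qb+L)Lr^2\le B$ if $c$ is large enough. Inequality \eqref{eq:lower} gives $pr/\beta\le80B$, a contradiction. Thus $\mathcal E(B,q,b)\ge\max\{1,pr/(80B)\}$, which implies the lower bound. The upper bound is Theorem \ref{thm:upper} with $m=\min\{p,\lfloor B/(6r)\rfloor\}$.
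\end{proof}

\begin{rem}
Theorems \ref{thm:lower}--\ref{thm:law} remain true for the mean square error per unstable mode, $\Tr[V_t]/r$, if the class is restricted by $\Tr[Q]\le2r$. Indeed, the test systems satisfy this restriction. Lemma \ref{lem:start} uses only $\beta>1$, $\E|z_t|^2\le r\beta$, and $\E|h_t|^2\le d\beta$, which also follow from the trace bound. For the upper bound, $\Gamma=UK'$ has rank at most $r$, so the proof of Lemma \ref{lem:robust} gives $\limsup_t\E|e_t^0|^2\le r\alpha^2$ and $\E|e^1_t|^2\le\alpha^2$.
\end{rem}

Finally, we show that the lower bounds need both the restriction on $q$ and the absence of the adjoint. Part (ii) follows the familiar idea of applying the gain by a fixed number of forward and adjoint runs, as in incremental variational assimilation \cite{courtier1994}.

\begin{prop}\label{prop:escape}
Let $b\ge c\log n$.
\begin{itemize}
\item[(i)] If $q\ge cr\log n$ and $B\ge cr^2\log n$, then $\mathcal E(B,q,b)\le c$.
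\item[(ii)] If calls to $A^\top$ are also allowed, there is a filter with $B=0$ and at most $c$ calls per step such that $\sup_t\|V_t\|\le c$ on $\mathcal S(n,p,r)$. On the systems with $A=A^\top$, forward calls suffice.
\end{itemize}
\end{prop}
\begin{proof}
(i) Store $\mathcal J$ and rounded versions of $X$ and $Z$. At each step, compute all columns of $\tilde U\approx A^\tau E_{\mathcal J}X$ with $r\tau$ calls, and set $u_t=\tilde UZ\tilde U^\top C^\top\nu_t$. The rounding estimates of Theorem \ref{thm:upper} and Lemmas \ref{lem:robust}--\ref{lem:regenerate} apply with $K'=K$.

(ii) Let $P_0=I_n$ and define
\begin{align*}
\Gamma_j&:=A(P_j^{-1}+C^\top C)^{-1}C^\top,\qquad F_j:=A-\Gamma_jC,\\
P_{j+1}&:=F_jP_jF_j^\top+\Gamma_j\Gamma_j^\top+I_n.
\end{align*}
These are the Kalman gains and covariance matrices for $Q=I_n$. Comparison with the LRK filter gives $I_n\le P_j\le c_1I_n$ for a constant $c_1=c_1(\kappa,\rho)>1$. Hence $F_jP_jF_j^\top\le(1-1/c_1)P_{j+1}$, and $\Phi_j:=F_{j-1}\cdots F_0$ satisfies $\|\Phi_j\|^2\le c_1(1-1/c_1)^j$. Since $\Gamma_j$ minimizes $P_{j+1}$, replacing it with $\Gamma_{j-1}$ and iterating yields
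\begin{align*}
P_{j+1}-P_j\le F_{j-1}(P_j-P_{j-1})F_{j-1}^\top\le c_1\Phi_j\Phi_j^\top.
\end{align*}
For a fixed $j=j(\kappa,\rho)$, the right-hand side is at most $I_n/2$. Then $F_jP_jF_j^\top\le P_j-I_n/2$, so
\begin{align*}
\|P_j^{-1/2}F_jP_j^{1/2}\|^2\le1-1/(2c_1).
\end{align*}
Consequently, every $\Gamma$ with $\|\Gamma-\Gamma_j\|\le1/c$ satisfies the decay assumptions of Lemma \ref{lem:robust} with constants depending only on $\kappa$ and $\rho$.

The matrix $\Gamma_j$ is formed from $A$, $A^\top$, $C$, and $C^\top$ by a fixed number of sums, products, and inversions of symmetric matrices with spectra in $[1/c_1,c_1+\kappa^2]$. Replace every inversion by a polynomial that approximates $1/x$ closely enough on a slightly larger interval. By uniform continuity of these operations in the spectral norm, we obtain one noncommutative polynomial whose value $\Gamma$ is within $1/c$ of $\Gamma_j$ for every system in the class and in every dimension. Evaluating $\Gamma\nu_t$ takes at most $c$ calls, with a rounding error of at most $c2^{-b}\sqrt n\,|\nu_t|$. Lemma \ref{lem:robust} completes the proof.
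\end{proof}

\section{Conclusion}\label{sec:conclusion}
We examined whether the storage required by the Oja-flow filter can be avoided by any innovation-driven, adjoint-free filter. In the parameter range of Theorem \ref{thm:law}, the optimal worst-case error is of order $1+pr/B$. The basis of the unstable subspace can be regenerated by forward runs. The essential cost is that of mapping the observations back to the unstable modes, and this cost disappears when the adjoint is available.

The exact order of the error is not determined here when $B$ is below the order of $(p+qbr^2)\log n$. In particular, for $q$ of order $\log n$, we locate the transition from exponential to polynomial error only between the orders $r^2/\log n$ and $r^2\log n$ of $B$. Matching upper bounds for time-varying and nonlinear systems are also left open.

\end{document}
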